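# Reinforcement Learning with an Unknown Variable Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider an episodic Markov decision process of horizon $H$ with $n$ state and action variables. Call it $k$-partitioned if the variables split into $k$ independent subprocesses, each with at most $S$ states and $A$ actions, and an arbitrary independent remainder that earns no reward. The learner sees all variables and the total reward but is not told the partition. We show that

1. Regret $\tilde O\big(\mathrm{poly}(H)\,k\sqrt{(k+S)SAT}\big)$ is achievable over $T$ episodes. The dependence on $n$ is logarithmic. Earlier $\sqrt T$ bounds for unknown structure grow as $n^{\Omega(d)}$ for subprocesses of $d$ variables.
2. An $\varepsilon$-optimal policy can be learned from $\tilde O\big(\mathrm{poly}(H)(k^3SA/\varepsilon^2+kS^2A/\varepsilon)\big)$ episodes.
3. Regret $\Omega(k\sqrt{kSAT})$ is necessary even when the partition is given. For $k\ge S$, not knowing it therefore costs only logarithmic and horizon factors.

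The case $k=1$ gives $\sqrt T$ regret for the exogenous MDPs of Efroni et al. Our main tool is the pairwise dependence score that Bogdanov and Wang used to learn variable partitions of functions.

## 1 Introduction

A large control problem often consists of several small ones running side by side. When a Markov decision process (MDP) is a Cartesian product of small MDPs, the cost of learning it depends on the sizes of the factors and not on their product. This is the basic case of the theory of factored MDPs [KK99, OV14, TQS20, TJM21], which takes the factors as given.

We study what happens when they are not given, a direction left open by Osband and Van Roy [OV14]. A factor with $d$ out of $n$ variables could be any of $\binom nd$ sets. The sample complexity bounds of [SDL07, DLL09] and the $\sqrt T$ regret bound of Rosenberg and Mansour [RM21] are polynomial in this number. For one factor hidden among irrelevant variables, Efroni et al. [EFMKL22] reduce the dependence to $\log n$. Their guarantee concerns finding a good policy, and committing to that policy gives regret $T^{2/3}$.

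To our knowledge it was open whether $\sqrt T$ regret is possible without the factor $n^{\Omega(d)}$, even for a single hidden factor. In sparse linear bandits, $\sqrt T$ regret and logarithmic dependence on the number of candidates are incompatible [HLW20]. We show that for product MDPs they are compatible.

**Our contributions.** Each of the $n$ variables is a state variable or an action variable and has a known finite alphabet of size at least two. For a set $U$ of variables, let $S_U$ and $A_U$ be the numbers of assignments to its state and action variables. Call $U$ *small* if $|U|\le d$, $S_U\le S$ and $A_U\le A$. We assume $A\ge2$ and, without loss of generality, $d\le\log_2(SA)$.

An MDP of horizon $H$ is *$k$-partitioned* if its variables split into *blocks* $B_0,B_1,\dots,B_k$ with these properties:

- The blocks have independent initial states. At step $h$ each block independently draws a reward and a next state from a law that depends only on $h$ and on its own state and action.
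- The *rewarded* blocks $B_1,\dots,B_k$ are small and have rewards in $[0,1]$.
- The block $B_0$ has arbitrary size and dynamics, and its reward is zero.

At each step the learner observes the state and the sum of the rewards. It knows $k,d,S,A,H$ but not the blocks or their laws. Its regret is $\sum_{t\le T}(V^*-V^{\pi_t})$, where $V^*$ is the optimal value and $\pi_t$ is the policy of episode $t$. The notation $\tilde O$ hides factors polylogarithmic in $n,S,A,H,T,1/\delta$, and therefore polynomial in $d$.

**Theorem 1.** *There is an algorithm that, given $T$ and $\delta$, has regret*
$$\tilde O\Big(H^{11/2}\,k\sqrt{(k+S)\,SAT}\Big)$$
*on every $k$-partitioned MDP with probability at least $1-\delta$. It uses $n^{O(d)}\mathrm{poly}(S,A,H,T)$ arithmetic operations.*

If only the final policy matters, the leading term is linear in $S$ for every $k$.

**Theorem 2.** *There is an algorithm that, given $\varepsilon$ and $\delta$, outputs an $\varepsilon$-optimal policy for every $k$-partitioned MDP with probability at least $1-\delta$, after $\tilde O(H^7k^3SA/\varepsilon^2+H^8kS^2A/\varepsilon)$ episodes.*

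In the other direction, being told the partition does not help much.

**Theorem 3.** *For $T\ge kSA$, every learner has expected regret at least $Hk\sqrt{kSAT}/128$ on some $k$-partitioned MDP with at most two variables per block, even if it is given the partition.*

So Theorem 1 is optimal in $k,S,A,T$, up to logarithms, whenever $k\ge S$. For $k<S$ a gap of $\sqrt{S/k}$ remains, and we have not optimized the powers of $H$. Avoiding running time $n^{\Omega(d)}$ would require a breakthrough on sparse noisy parities (Proposition 11).

| Notation | Meaning | Notation | Meaning |
|---|---|---|---|
| $B$ | hidden block | $D_\phi$ | dependence score |
| $C,\ U$ | cluster, set of variables | $\nu_h,\ \hat\nu_h$ | true and empirical sampling law |
| $x=(s,a)$ | state-action pair | $\mu_h$ | sampling law predicted by the model |
| $z=(s,a,s')$ | transition | $\gamma_h,\ \hat\gamma_h$ | true and estimated gap |

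**Ideas and techniques.** Bogdanov and Wang [BW20], building on the direct sum test of David et al. [DDGKS17], partition the variables of a function $F$ using the score
$$F(X,Y,Z)-F(X',Y,Z)-F(X,Y',Z)+F(X',Y',Z).$$
The score vanishes when $X$ and $Y$ lie in different parts, and small pairwise scores can be glued into a global decomposition. We apply this idea to the action-value function and to the logarithm of the law of a transition.

Our learner need not recover the partition. It keeps a refinement of it into *clusters*, each with its own policy, and merges two clusters when their score is significant. Vanishing makes every merge correct. Gluing bounds the effect of the interactions that go undetected.

Two difficulties are specific to reinforcement learning. First, the learner cannot query arbitrary inputs. It must visit the joint states of a block that it has not identified. We show that optimal exploration designs multiply (Claim 5): if each cluster explores well on its own, then together they cover every policy for the block, including policies that coordinate the clusters. All candidate blocks are explored at once.

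Second, the learner cannot preserve the optimal policy while discarding bad actions. An action that is usually bad may be optimal when another cluster of the same block is in a rare state. We allow such actions to be lost. If the estimation error is $E$ and the elimination threshold is $\eta$, the loss is only $E^2/\eta$ (Claim 10). Taking many more samples in the early phases than their thresholds would suggest then gives $\sqrt T$ regret.

Several ingredients are borrowed. The design for one cluster is the Kiefer–Wolfowitz design [KW60] on occupancy measures, as in [ZJZJ22, LYCF24]. Cutting rare transitions to obtain multiplicative accuracy appears in [QYMW22, ZJZJ22]. Values are estimated by policy search by dynamic programming [BKNS03]. The outer loop is action elimination [EMM06], with effort inversely proportional to the gap as in [AL99].

**Application to exogenous information.** In the exogenous MDP of [EFMKL22], an unknown small set of state variables is controlled and determines the reward. The others form an arbitrary independent Markov chain. This is a 1-partitioned MDP, so Theorem 1 gives regret $\tilde O(\mathrm{poly}(H)S\sqrt{AT})$. For $\varepsilon\le1/S$, Theorem 2 gives sample complexity $\tilde O(\mathrm{poly}(H)SA/\varepsilon^2)$. Up to logarithmic and horizon factors, this is the minimax rate with no exogenous variables at all [DMKV21]. As in [EFMKL22], we rely on playing only policies that keep the blocks independent.

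**Relation to other learning problems.** Rosenberg and Mansour [RM21] allow overlapping factors, which our results do not cover. Maran et al. [MSR26] study regret when the uncontrolled variables are identified in advance. The bounds of Xie et al. [XFBJK23] tolerate exogenous noise but require a Bellman-complete function class, and functions of $d$ variables do not form one here.

When $H=S=1$ our model is an additive bandit, as studied in Bayesian optimization [KSP15, ZB23]. There any input can be queried and the two difficulties above do not arise. Bogdanov and Wang use their partitions empirically to reduce the variance of policy gradients. They do not consider exploration or regret.

## 2 Some additional definitions

Subscripts restrict an assignment to a set of variables, and juxtaposition denotes union of sets. We write $p=e^{\pm\alpha}q$ for $e^{-\alpha}q\le p\le e^{\alpha}q$. We add a step $0$ with a single dummy pair, whose transition generates $s_1$. The state $s_{H+1}$ is also a dummy.

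A *clustering* is a family of disjoint small sets, called clusters. It is *valid* if every cluster lies inside a block and the clusters cover the rewarded blocks. The small singletons form a valid clustering.

For each step and each of its states, a cluster has a nonempty *menu* of actions. The menu of a union of clusters is the product of their menus. A policy for such a union $U$ chooses $a_U$ from private coins and the states and actions of $U$ so far. It is *allowed* if it always chooses from the menu. All maxima and minima over actions range over the menu.

In every episode that we play, the clusters follow allowed policies with independent coins. Action variables outside the clusters take a default value. If the clustering is valid, the trajectories of the blocks are therefore independent, and each rewarded block follows an allowed policy.

Fix a rewarded block. Let $V_h$ and $Q_h$ be its optimal value functions among allowed policies, and let $\mathrm{opt}=\mathbb E[V_1(s_1)]$. The *gap* of a menu action is $\gamma_h(s,a)=V_h(s)-Q_h(s,a)\in[0,H]$. By telescoping, every allowed policy $\pi$ for the block satisfies
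$$\mathrm{opt}-V^\pi=\sum_{h=1}^H\mathbb E_\pi[\gamma_h(x_h)].\tag{1}$$
With full menus, the sum of the blocks' value functions solves the Bellman equation of the whole MDP. So our regret is the sum of the regrets of the rewarded blocks.

A *triple* $(C,C',U)$ consists of two distinct clusters and a possibly empty union $U$ of other clusters, such that $UCC'$ is small. The *dependence score* of a set function $\phi$ on this triple is
$$D_\phi(C,C'\mid U)=\phi(UCC')-\phi(UC)-\phi(UC')+\phi(U).$$
For independent variables and $\phi(U)=\mathbb E[F\mid x_U]$, this is a conditional expectation of the score of [BW20]. We need two properties.

**Vanishing.** If $\phi(U)=\sum_B\phi_B(U\cap B)$ and $C,C'$ lie in different blocks, then $D_\phi(C,C'\mid U)=0$. Indeed, each summand is unaffected by at least one of $C$ and $C'$.

**Gluing.** For distinct clusters $C_1,\dots,C_m$,
$$\phi(C_1\cdots C_m)=\sum_i\phi(C_i)-(m-1)\phi(\emptyset)+\sum_{i<j}D_\phi(C_i,C_j\mid C_1\cdots C_{i-1}).\tag{2}$$
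Indeed, for fixed $j$ the sum over $i<j$ telescopes to $\phi(C_1\cdots C_j)-\phi(C_1\cdots C_{j-1})-\phi(C_j)+\phi(\emptyset)$.

## 3 Exploring the blocks

In this section we show that, for each rewarded block, the learner either explores it well or finds two of its clusters to merge. Fix a clustering, menus, and a batch size $N$. Put $Z_U=S_U^2A_U$ and $Z=S^2A$, and set
$$L=\ln\frac{22dH(n+1)^dZ}{\delta},\quad \alpha=\frac1{48d^3H},\quad \beta=\frac{36L}{\alpha^2N},\quad \tau=288dH\beta Z,\quad \zeta=24d^2H\tau .$$
Thus $\zeta=\tilde O(H^4S^2A/N)$.

The algorithm builds a *model* of each cluster. It consists of kernels $\hat P_{h,C}$, with some transitions marked as *cut*. The model of a union of clusters has the product kernel, and its transition is cut if any component is cut. We write $\hat{\mathbb E}_\pi[g(x_h)]$ for the expectation in the model, where paths with a cut transition before step $h$ contribute zero. We use the conventions $1/0=\infty$ and $0\cdot\infty=0$.

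**Algorithm 1 (Exploration).** For $h=0,\dots,H$:

1. For each cluster $C$, find an allowed policy $\sigma_{h,C}$ with the following property. If $\mu_{h,C}(x)$ is its model probability of reaching $x$ at step $h$ without a cut, then
$$\hat{\mathbb E}_\pi\big[1/\mu_{h,C}(x_h)\big]\le(1+1/d)\,S_CA_C\quad\text{for every allowed policy }\pi\text{ for }C.\tag{3}$$
2. Play $N$ episodes in which each cluster follows $\sigma_{h,C}$. Let $\nu_h$ be the law of the transition at step $h$, and $\hat\nu_h$ its empirical law. The same symbols denote their marginals.
3. For every triple, and every pair or transition $z$ on $UCC'$, compare
$$\hat\nu_h(z_{UCC'})\qquad\text{and}\qquad\hat\nu_h(z_{UC})\,\hat\nu_h(z_{UC'})/\hat\nu_h(z_U),$$
reading $0/0$ as $0$. Create the edge $\{C,C'\}$ if the larger number is at least $2\beta$ and is more than $e^{4\alpha}$ times the smaller.
4. For each cluster, set $\hat P_{h,C}(s'\mid x)=\hat\nu_h(x,s')/\hat\nu_h(x)$, or uniform if $\hat\nu_h(x)=0$. Give the transition $(x,s')$ the weight $\omega_{h,C}(x,s')=\mu_{h,C}(x)\hat P_{h,C}(s'\mid x)$. Cut it if its weight is below $\tau/Z_C$.

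Step 1 uses only the kernels of earlier steps, and Appendix B implements it in polynomial time. Step 3 tests the dependence score of $U\mapsto\ln\hat\nu_h(z_U)$. For a union $U$ of clusters, $\mu_{h,U}$ and $\omega_{h,U}$ denote the products over its clusters.

By Appendix A, with high probability all steps $h$, small sets $U$, and pairs or transitions $z$ satisfy
$$\max\{\nu_h(z_U),\hat\nu_h(z_U)\}\ge\beta\quad\Longrightarrow\quad\hat\nu_h(z_U)=e^{\pm\alpha}\nu_h(z_U).\tag{4}$$

**Proposition 4.** *Assume that the clustering is valid and (4) holds. Then every edge joins two clusters of the same block. If a rewarded block $B$ contains no edge, then for every allowed policy $\pi$ for $B$, step $h$, $u>0$ and $p\in\{1,2\}$,*
$$\mathbb E_\pi\Big[\min\{1,\ u/\nu_h(x_{h,B})\}^{p/2}\Big]\le(10uSA)^{p/2}+\zeta .$$

### 3.1 Proof of Proposition 4

The first claim concerns only the model.

**Claim 5 (Designs multiply).** *Let $U'\subseteq U$ be small unions of clusters and let $\pi$ be an allowed policy for $U$. Then*
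$$\hat{\mathbb E}_\pi\big[1/\mu_{h,U'}(x_{h,U'})\big]\le e\,S_{U'}A_{U'}.$$
*Moreover, for $\theta>0$, the model probability that $\pi$ has no cut before step $h$ and then makes a transition with $\omega_{h,U'}<\theta$ is at most $e\theta Z_{U'}$.*

*Proof.* Let $g_C$ take values in $[0,\infty]$. The maximum of $\hat{\mathbb E}[g_C(x_h)]$ over allowed policies for $C$ is computed by the recursion
$$G_{h,C}(s)=\max_ag_C(s,a),\qquad G_{t,C}(s)=\max_a\sum_{s':\,(s,a,s')\text{ uncut}}\hat P_{t,C}(s'\mid s,a)\,G_{t+1,C}(s').$$
For $U$, the kernel and the indicator of being uncut are products over clusters. The maximum of a product of nonnegative factors over a product menu is the product of the maxima. So $\prod_CG_{t,C}$ solves the recursion for $U$ with objective $\prod_Cg_C$.

Take $g_C=1/\mu_{h,C}$ for $C\subseteq U'$ and $g_C=1$ otherwise. The first bound follows from (3) and $(1+1/d)^d\le e$.

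Given $x_h$, each of the at most $S_{U'}$ next states of $U'$ with weight below $\theta$ has probability below $\theta/\mu_{h,U'}(x_{h,U'})$. The second bound follows by taking expectations. ∎

For the next two claims, fix a rewarded block $B$ with no edge. Call a pair or transition $z$ of $B$ *frequent* at step $h$ if $\hat\nu_h(z)\ge4\beta$ or $\prod_{C\subseteq B}\hat\nu_h(z_C)\ge4\beta$. Let $P_{h,B}$ be the true kernel of $B$.

**Claim 6.** *If $z$ is frequent then $\nu_h(z)=e^{\pm3d^2\alpha}\prod_{C\subseteq B}\hat\nu_h(z_C)$. Every frequent transition $(x,s')$ satisfies*
$$P_{h,B}(s'\mid x)=e^{\pm1/(8dH)}\,\hat P_{h,B}(s'\mid x).\tag{5}$$

*Proof.* We show by induction on the number of clusters that every union $U'\subseteq B$ satisfies
$$\hat\nu_h(z_{U'})=e^{\pm2d^2\alpha}\prod_{C\subseteq U'}\hat\nu_h(z_C).$$
This is trivial for at most one cluster. Otherwise consider any triple inside $U'$. If $\hat\nu_h(z)\ge4\beta$, the first number in step 3 is at least $4\beta$. If $\prod_C\hat\nu_h(z_C)\ge4\beta$, the induction hypothesis for $UC$, $UC'$ and $U$ shows that the second number is at least $e^{-6d^2\alpha}\cdot4\beta\ge2\beta$. No edge was created, so both numbers are positive and the score is at most $4\alpha$ in absolute value. Identity (2) has at most $d^2/2$ scores, which completes the induction.

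In particular $\hat\nu_h(z)\ge\beta$, and (4) gives the first statement. If $(x,s')$ is frequent then so is $x$. Dividing their two estimates gives (5), since $P_{h,B}(s'\mid x)=\nu_h(x,s')/\nu_h(x)$ and $6d^2\alpha=1/(8dH)$. ∎

The probability of a path is a product of kernel entries and a factor determined by the policy. So under any policy, a path to step $h\le H$ whose transitions are all frequent has true and model probabilities within a factor $e^{1/(8d)}$.

**Claim 7.** *If $\zeta\le1$, the following hold at every step $h$.*

*(a) $\nu_h(x_C)\ge e^{-1/(2d)}\mu_{h,C}(x_C)$ for every cluster $C\subseteq B$ and pair $x_C$.*

*(b) If $\mu_{h,B}(x)\ge12\beta$ then $\nu_h(x)\ge\mu_{h,B}(x)/3$.*

*(c) If $\omega_{h,B}(z)\ge12\beta$ then $z$ is frequent.*

*Proof.* We use induction on $h$, assuming (c) at all earlier steps.

For (a), let $U=B\setminus C$ and run the policies $\sigma_h$ in the model. The paths of $C$ and $U$ are then independent. Call the path of $U$ *typical* if at each step $t<h$ its transition is uncut and has weight at least $1/(24dHZ_U)$. Apply Claim 5 at the first step where this fails, once to each cluster of $U$ and once to $U$ itself. The path is atypical with probability at most
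$$H\Big(3d\tau+\frac3{24dH}\Big)=\frac{\zeta}{8d}+\frac1{8d}\le\frac1{4d}.$$
Combine an uncut path of $C$ with a typical path of $U$. Each joint transition has weight at least $\tau/(24dHZ_CZ_U)\ge12\beta$, so it is frequent by (c). Summing over such combinations that end in $x_C$ gives
$$\nu_h(x_C)\ge e^{-1/(8d)}\Big(1-\frac1{4d}\Big)\mu_{h,C}(x_C)\ge e^{-1/(2d)}\mu_{h,C}(x_C).$$

Now suppose $\mu_{h,B}(x)\ge12\beta$. Then each factor $\mu_{h,C}(x_C)$ is at least $12\beta$. By (a) and (4), $\hat\nu_h(x_C)\ge e^{-1/d}\mu_{h,C}(x_C)$, so
$$\prod_C\hat\nu_h(x_C)\ge\mu_{h,B}(x)/e.\tag{6}$$
Hence $x$ is frequent, and Claim 6 gives $\nu_h(x)\ge e^{-17/16}\mu_{h,B}(x)$. This proves (b).

If $\omega_{h,B}(x,s')\ge12\beta$ then $\mu_{h,B}(x)\ge12\beta$. Multiplying (6) by $\hat P_{h,B}(s'\mid x)$ gives $\prod_C\hat\nu_h(z_C)\ge12\beta/e\ge4\beta$. This proves (c). ∎

*Proof of Proposition 4.* Suppose $C$ and $C'$ lie in different blocks. Since the blocks are independent,
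$$\nu_h(z_{UCC'})\,\nu_h(z_U)=\nu_h(z_{UC})\,\nu_h(z_{UC'}).$$
Suppose one of the two numbers in step 3 is at least $2\beta$. Then so are $\hat\nu_h(z_{UC})$, $\hat\nu_h(z_{UC'})$ and $\hat\nu_h(z_U)$, and (4) applies to these three. It applies to $z_{UCC'}$ as well, because either $\hat\nu_h(z_{UCC'})\ge2\beta$ or $\nu_h(z_{UCC'})\ge2e^{-3\alpha}\beta\ge\beta$. So the two numbers are within a factor $e^{4\alpha}$ and no edge is created.

For the second statement we may assume $\zeta\le1$. An infrequent transition $(x,s')$ at step $t$ has $\nu_t(x,s')\le5\beta$ by (4). It follows that
$$P_{t,B}(s'\mid x)\le15\beta/\mu_{t,B}(x).$$
This is Claim 7(b) when $\mu_{t,B}(x)\ge12\beta$, and it is trivial otherwise.

Call a transition *regular* if it is frequent and uncut. A path of frequent transitions has true probability at most $e^{1/8}$ times its model probability. Claim 5 therefore bounds the true probabilities of three kinds of event under $\pi$.

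- The first irregular transition is at step $t<h$ and is infrequent. This has probability at most $e^{1/8}\cdot15\beta S\cdot eSA\le\tau$.
- The first irregular transition is at step $t<h$ and is frequent but cut. This has probability at most $e^{1/8}\cdot de\tau\le4d\tau$.
- All transitions before step $h$ are regular and $\mu_{h,B}(x_h)<12\beta$. This has probability at most $e^{1/8}\cdot12\beta\cdot eSA\le\tau$.

The total is at most $6dH\tau\le\zeta$. Let $\mathcal G$ be the event that none of them occurs. By Claims 7(b) and 5,
$$\mathbb E_\pi\big[\mathbf 1_{\mathcal G}/\nu_h(x_{h,B})\big]\le3e^{1/8}\,\hat{\mathbb E}_\pi\big[1/\mu_{h,B}(x_h)\big]\le10SA.$$
Jensen's inequality completes the proof. ∎

## 4 Estimating the gaps

We now approximate the gaps of every rewarded block by a sum over its clusters.

**Proposition 8.** *Given a valid clustering, menus, $N$ and $\delta$, Algorithm 2 plays between $N$ and $6dHN$ episodes. It outputs a clustering and functions $\hat\gamma_{h,C}$ with $\min_a\hat\gamma_{h,C}(s,a)=0$. With probability at least $1-\delta$, the clustering stays valid throughout, and each rewarded block $B$ has functions $E_h\ge0$ of its state such that:*

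*(i) If $E_h(s)<H$, every menu action $a$ satisfies $\big|\sum_{C\subseteq B}\hat\gamma_{h,C}(s_C,a_C)-\gamma_h(s,a)\big|\le E_h(s)$.*

*(ii) For every allowed policy $\pi$ for $B$ and $p\in\{1,2\}$,*
$$\mathbb E_\pi[E_h(s_h)^p]\le50d^3H^{2p}\Big(\big(320d^4LkSA/N\big)^{p/2}+\zeta\Big).$$

**Algorithm 2 (Gap estimation).** Make $2d-1$ passes of the following steps.

1. Start with no edges and run Algorithm 1.
2. For $h=H,\dots,1$:
   - Play $N$ fresh episodes. Each cluster follows $\sigma_{h,C}$ through step $h$ and the already computed $\hat\pi_{t,C}$ at steps $t>h$. Let $y$ be the total reward from steps $h,\dots,H$.
   - Let $N(x_U)$ count the episodes whose pair at step $h$ agrees with $x_U$. Let $\hat\phi_x(U)$ be the average of $y$ over them, or $0$ if there are none. Put $w(x_U)=H\sqrt{kL/N(x_U)}$.
   - For every triple and every $x$, create the edge $\{C,C'\}$ if $|D_{\hat\phi_x}(C,C'\mid U)|>4w(x_{UCC'})$.
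   - Put $\hat Q_{h,C}(x_C)=\hat\phi_x(C)$, and let $\hat\pi_{h,C}(s)$ maximize $\hat Q_{h,C}(s,\cdot)$. Record the gaps $\max_{a'}\hat Q_{h,C}(s,a')-\hat Q_{h,C}(s,a)$.
3. Merge each connected component into one cluster with the product menu. Discard components that are not small.

For a final cluster $C$, let $\gamma^i_{h,C}$ be the sum of the gaps recorded in pass $i$ by the clusters contained in $C$. Take the pointwise median of these $2d-1$ functions, subtract its minimum over the menu at each state, and output the result as $\hat\gamma_{h,C}$.

Let $\phi_x(U)=\mathbb E[y\mid x_U]$. By Appendix A, with high probability every batch in step 2 satisfies the following for all small $U$ and all $x$:
$$N(x_U)>0\ \Rightarrow\ |\hat\phi_x(U)-\phi_x(U)|\le w(x_U),\qquad N\nu_h(x_U)\ge8L\ \Rightarrow\ N(x_U)\ge\tfrac12N\nu_h(x_U).\tag{7}$$

Call a pass *quiet* for $B$ if it creates no edge inside $B$.

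**Claim 9.** *Suppose that pass $i$ starts from a valid clustering and satisfies (4) and (7). Then all its edges lie inside blocks. If it is quiet for a rewarded block $B$, there are functions $W_h\ge0$ such that property (i) holds with $\gamma^i$ and $W_h$ in place of $\hat\gamma$ and $E_h$, and property (ii) holds for $W_h$ without the factor $50d^3$.*

*Proof.* Write $y=\sum_By_B$, where $y_B$ is the reward of block $B$. By independence, $\phi_x(U)=\sum_B\mathbb E[y_B\mid x_{U\cap B}]$, so the score of $\phi_x$ vanishes across blocks. The width $w(x_U)$ is nondecreasing in $U$. By (7), the empirical score across blocks is therefore at most $4w(x_{UCC'})$ in absolute value. Together with Proposition 4, this proves the first statement.

Now let the pass be quiet for $B$. Let $Q_h^{\hat\pi}$ and $V_h^{\hat\pi}$ be the value functions of $B$ under $\hat\pi$. Then $\phi_x(B)-Q^{\hat\pi}_h(x)$ does not depend on $x$. By (2) and (7), there is a constant $c_h$ such that
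$$\Big|\sum_{C\subseteq B}\hat Q_{h,C}(x_C)-Q^{\hat\pi}_h(x)-c_h\Big|\le\Big(4\binom d2+1\Big)w(x_B)\le2d^2w(x_B).\tag{8}$$

Using the widths of the batch for step $h$, define $W_{H+1}=0$ and
$$b_h(s)=\min\Big\{H,\ 4d^2\max_aw(s,a)\Big\},\qquad W_h(s)=b_h(s)+\max_a\mathbb E[W_{h+1}(s_{h+1})\mid s,a].$$
The action $\hat\pi_h(s)$ maximizes the sum in (8). Hence $\max_aQ_h^{\hat\pi}(s,a)-V_h^{\hat\pi}(s)\le b_h(s)$, where the case $b_h(s)=H$ is trivial. Backward induction now gives
$$0\le Q_h(s,a)-Q_h^{\hat\pi}(s,a)\le W_h(s)-b_h(s),\qquad V_h(s)-V_h^{\hat\pi}(s)\le W_h(s).$$

Suppose $W_h(s)<H$, so that $b_h(s)<H$. By (8) and the last display, as $a$ varies the difference $\sum_C\hat Q_{h,C}(s_C,a_C)-Q_h(s,a)$ stays in an interval of length $W_h(s)$. The gaps of these two functions therefore differ by at most $W_h(s)$. On a product menu, the gap of a sum over clusters is the sum of their gaps. This proves (i).

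For (ii), put $u=32d^4kL/N$. The second part of (7) gives
$$b_t(s)^2\le H^2\max_a\min\{1,\ u/\nu_t(s,a)\},$$
since the minimum equals $1$ when $N\nu_t(s,a)<8L$. Given an allowed policy, modify it to take the maximizing action at step $t$. Proposition 4 for the modified policy shows that
$$\mathbb E_\pi[b_t(s_t)^p]\le H^p\big((10uSA)^{p/2}+\zeta\big)$$
for every allowed $\pi$. Finally, $W_h(s)$ is the expectation of $\sum_{t\ge h}b_t(s_t)$ under some allowed policy started at $s$. Switch from $\pi$ to that policy at step $h$. By Jensen's inequality, $\mathbb E_\pi[W_h(s_h)^p]$ is at most $H^p$ times the bound above. ∎

*Proof of Proposition 8.* The algorithm plays $(2d-1)(2H+1)N$ episodes. Merging along edges inside blocks preserves validity, because a component that is not small must lie in $B_0$. It also leaves the menus of the rewarded blocks unchanged. By Claim 9, Claim 12 in Appendix A, and induction over the passes, with probability at least $1-\delta$ all clusterings are valid and (4) and (7) always hold.

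Fix a rewarded block $B$. Each pass that is not quiet reduces its number of clusters, so at least $d$ of the $2d-1$ passes are quiet. Let $W$ be the pointwise maximum of $W_h$ over the quiet passes, and set $E_h=5dW$. Bounding the maximum of the $p$-th powers by their sum gives (ii).

For (i), fix a state with $E_h(s)<H$ and omit it from the notation. Let $i$ and $j$ be quiet passes, $C\subseteq B$ a final cluster, and $a_C$ a menu action. Extend $a_C$ to an action $a$ of $B$ whose other components have gap zero in pass $j$. By Claim 9,
$$\gamma^i_{h,C}(a_C)\le\sum_{C'\subseteq B}\gamma^i_{h,C'}(a_{C'})\le\gamma_h(a)+W\le\gamma^j_{h,C}(a_C)+2W.$$
By symmetry, any two quiet passes agree within $2W$ on each cluster.

Fix a quiet pass $j$. Quiet passes form a majority, so the median is within $2W$ of $\gamma^j_{h,C}$, and its minimum lies in $[0,2W]$. Hence $|\hat\gamma_{h,C}-\gamma^j_{h,C}|\le4W$. Summing over clusters and applying Claim 9 once more bounds the error in (i) by $(4d+1)W\le E_h$. ∎

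*Proof of Theorem 2.* Run Algorithm 2 from the small singletons with full menus. Output a policy in which each cluster takes an action with $\hat\gamma_{h,C}=0$. In each rewarded block the chosen action has $\gamma_h\le E_h$. This follows from (i) if $E_h<H$, and from $\gamma_h\le H$ otherwise. By (1) and (ii) with $p=1$, the policy is suboptimal by at most
$$\tilde O\Big(kH^3\big(\sqrt{kSA/N}+H^4S^2A/N\big)\Big).$$
This is at most $\varepsilon$ for some $N=\tilde O(H^6k^3SA/\varepsilon^2+H^7kS^2A/\varepsilon)$. The number of episodes is at most $6dHN$. ∎

## 5 Minimizing regret

Let $J=\lceil\log_2T\rceil+1$, and use Proposition 8 with $\delta/J$ in place of $\delta$. For $p=2$ the bound in (ii) has the form $\Lambda/N$, where
$$\Lambda=\tilde O\big(H^4(k+H^4S)SA\big)$$
is known to the learner and does not depend on $N$. Put $R=\lceil\sqrt{\Lambda T/H}\rceil$.

**Algorithm 3 (Elimination).** Start from the small singletons with full menus. In phases $j=0,1,\dots$, until $T$ episodes have been played:

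1. Run Algorithm 2 on the current clustering and menus with $N_j=2^jR$.
2. From each menu, remove the actions with $\hat\gamma_{h,C}(s,a)>\eta_j$, where $\eta_j=2^{-j}$.

The menus stay nonempty because $\min_a\hat\gamma_{h,C}=0$. Phase $j$ lasts at least $2^j$ episodes, so at most $J$ phases are started. With probability at least $1-\delta$, the conclusions of Proposition 8 hold in all of them, and we assume this from now on.

Fix a rewarded block. Let $\mathrm{opt}_j$ be its optimal value under the menus of phase $j$.

**Claim 10.** *For every completed phase $j$, $\mathrm{opt}_j-\mathrm{opt}_{j+1}\le H\Lambda/R$. Every policy $\pi$ allowed in phase $j+1$ satisfies $\mathrm{opt}_j-V^\pi\le H\Lambda/R+4dH\eta_{j+1}$.*

*Proof.* Let $\gamma_h$ and $E_h$ refer to phase $j$. We first show that at every state $s$ some surviving action has
$$\gamma_h(s,a)\le E_h(s)^2/\eta_j .$$
If $E_h(s)<\eta_j$, take an action with $\gamma_h(s,a)=0$. By (i), the estimated gaps of its components sum to less than $\eta_j$, so it survives. If $E_h(s)\ge\eta_j$, take an action whose estimated gaps are all zero. It survives, and as in the proof of Theorem 2 it has $\gamma_h(s,a)\le E_h(s)\le E_h(s)^2/\eta_j$.

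Apply (1) and (ii) to the policy that takes these actions. This gives
$$\mathrm{opt}_j-\mathrm{opt}_{j+1}\le\frac{H\Lambda}{N_j\eta_j}=\frac{H\Lambda}R.$$

Every surviving action has $\gamma_h(s,a)\le d\eta_j+E_h(s)$, either by (i) or because $\gamma_h\le H$. Moreover,
$$\mathbb E_\pi[E_h(s_h)]\le\sqrt{\Lambda\eta_j/R}\le\eta_j+\Lambda/R.$$
The second statement follows from (1) and $(d+1)\eta_j\le4d\eta_{j+1}$. ∎

*Proof of Theorem 1.* By Claim 10, an episode of phase $j$ has regret at most $jH\Lambda/R+4dH\eta_j$ in each rewarded block. For $j=0$ this holds because the regret of a block is at most $H$. Phase $j$ has at most $6dHR/\eta_j$ episodes. The total regret of a block is therefore at most
$$\frac{JH\Lambda T}{R}+24d^2H^2JR\le49d^2J\,H^{3/2}\sqrt{\Lambda T}.$$
Summing over the $k$ rewarded blocks gives $\tilde O\big(H^{7/2}k\sqrt{(k+H^4S)SAT}\big)$, which implies the stated bound.

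There are $n^{O(d)}$ triples, each with at most $2Z$ assignments to test. Together with Appendix B, this gives the running time. ∎

## 6 Lower bounds

The proof of Theorem 3 follows the standard argument for bandits [ACFS02]. The extra factor $\sqrt k$ arises because only the sum of the rewards is observed.

*Proof of Theorem 3.* Each rewarded block has one action variable with $A$ values. If $S>1$ it also has one state variable with $S$ values, redrawn uniformly at every step. Let $m=\lfloor k/2\rfloor$ of the blocks pay a fair random bit regardless of the action.

In each remaining block $B$, choose an independent uniformly random special action for every step $h$ and state $s$. It pays a bit of mean $\frac12+\Delta$, where
$$\Delta=\tfrac1{16}\sqrt{kSA/T}\le\tfrac1{16}.$$
All other actions pay fair bits.

Biasing one of $m+1$ fair bits by $\Delta$ multiplies the probability that they sum to $X$ by $1+2\Delta Y$, where $Y=2X/(m+1)-1$. For fair bits, $Y$ has mean $0$ and variance $1/(m+1)$. Since $-\ln(1+v)\le-v+v^2$ for $|v|\le\frac12$,
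$$\mathrm{KL}(\text{fair sum}\,\|\,\text{biased sum})\le\frac{4\Delta^2}{m+1}\le\frac{8\Delta^2}k .$$
Adding the independent rewards of the other blocks cannot increase this divergence.

Fix $(B,h,s)$. Condition on all states and on all the other special actions. Let $M$ be the number of episodes in which $B$ is in state $s$ at step $h$, and let $M_a$ count those in which it takes action $a$. Let $\mathbb P_a$ be the law of the interaction when $a$ is special, and $\mathbb P_0$ the law when no action is special at $(B,h,s)$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le8\Delta^2\,\mathbb E_0[M_a]/k$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_a[M_a]\le\frac MA+\frac{2\Delta M^{3/2}}{\sqrt{kA}}.$$

The count $M$ is binomial with mean $T/S\ge1$, so $\mathbb E[M^{3/2}]\le\mathbb E[M^2]^{3/4}\le2(T/S)^{3/2}$. As $A\ge2$, the expected regret incurred at $(B,h,s)$ is at least
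$$\Delta\Big(\frac T{2S}-\frac{4\Delta(T/S)^{3/2}}{\sqrt{kA}}\Big)=\frac{\Delta T}{4S}.$$
There are at least $kHS/2$ choices of $(B,h,s)$. The expected regret is therefore at least $kH\Delta T/8=Hk\sqrt{kSAT}/128$. ∎

Although the factor $n^{\Omega(d)}$ disappears from the regret, it is unlikely to disappear from the running time. For fixed $d$, the best known algorithms for the problem below take time $n^{\Omega(d)}$ [Val15].

**Proposition 11.** *Suppose a learner has expected regret at most $T/8$ on all 1-partitioned MDPs with $H=1$, $n$ binary variables and $|B_1|\le d$. Then one run of it distinguishes, with advantage $1/8$, between two kinds of labels on uniformly random $(n-1)$-bit examples: a parity of $d-1$ bits with noise rate $1/4$, and uniformly random labels.*

*Proof.* Present each example as the state. Let the action be one bit, with reward $1$ if it equals the label. For noisy parity labels this is a 1-partitioned MDP of optimal value $3/4$, in which $B_1$ consists of the action and the relevant bits. The reward of a uniformly chosen episode then has mean at least $5/8$. For random labels it has mean $1/2$. Output this reward. ∎

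## A Statistical claims

**Claim 12.** *If a pass of Algorithm 2 starts from a valid clustering, then (4) and (7) hold in all its batches with probability at least $1-\delta/(2d)$.*

*Proof.* Condition on the history before a batch. Its $N$ episodes are then independent and identically distributed.

For (4), consider an event with probability $\nu$ and empirical frequency $\hat\nu$. By Bernstein's inequality, except with probability $2e^{-L}$,
$$|\hat\nu-\nu|\le\sqrt{2\nu L/N}+2L/(3N).$$
If $\nu\ge\beta/2$, the relative error is at most $\alpha/3+\alpha^2/27\le\alpha/2$, so $\hat\nu=e^{\pm\alpha}\nu$. If $\nu<\beta/2$, the same inequality gives $\hat\nu<\beta$.

For the first part of (7), condition also on the values of $x_U$ in all $N$ episodes. This is an intersection of events about individual blocks, so the blocks remain independent. Then $N(x_U)\hat\phi_x(U)$ is a sum of $kN(x_U)$ independent variables in $[0,H]$, with mean $N(x_U)\phi_x(U)$. Hoeffding's inequality bounds the failure probability by $2e^{-2L}$. The second part of (7) fails with probability at most $e^{-L}$ by the Chernoff bound.

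There are at most $(n+1)^d$ small sets. The total failure probability is at most
$$(n+1)^d\big((H+1)\cdot2Z\cdot2+H\cdot Z\cdot3\big)e^{-L}\le11H(n+1)^dZe^{-L}=\frac{\delta}{2d}.\qquad\blacksquare$$

## B Computing the designs

We find a policy satisfying (3) by the Frank–Wolfe method. Let $m\le S_CA_C$ be the number of pairs that some allowed policy reaches at step $h$ in the model without a cut. If $m=0$, any allowed policy works.

Otherwise let $\Phi(\sigma)=\sum_x\ln\mu^\sigma(x)$, where $x$ ranges over these pairs and $\mu^\sigma(x)$ is the probability that $\sigma$ reaches $x$ without a cut. Start from the uniform mixture of $m$ policies, each maximizing the probability of one pair. Its potential is within $m\ln m$ of the maximum.

By dynamic programming, find an allowed $\pi$ maximizing $\sum_x\mu^\pi(x)/\mu^\sigma(x)$. If the maximum is at most $(1+1/d)m$, then $\sigma$ satisfies (3). If not, replace $\sigma$ by the mixture $(\sigma+\theta\pi)/(1+\theta)$ with $\theta=1/(4dm)$. The potential increases by
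$$\sum_x\ln\Big(1+\theta\frac{\mu^\pi(x)}{\mu^\sigma(x)}\Big)-m\ln(1+\theta)\ \ge\ \ln\Big(1+\frac{1+1/d}{4d}\Big)-\frac1{4d}\ \ge\ \frac1{8d^2}.$$
Here we used $\prod_x(1+v_x)\ge1+\sum_xv_x$ and $\ln(1+v)\ge v-v^2/2$ for nonnegative arguments. The procedure therefore stops after at most $8d^2m\ln m$ updates.
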